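\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\mele}{\hat\theta}

\title{Mirrored white noise: feedback makes the maximum\\ expected log-likelihood estimator efficient in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum expected log-likelihood estimator (MELE) is fast because it replaces the stimuli that were shown by the distribution they came from. The price is an extra error that does not vanish, relative to the Cram\'er--Rao bound, as data accumulate. We ask whether the experimenter can remove this error by changing only the dependence between stimuli, so that every frame is still Gaussian white noise and the estimator is untouched. For a linear-nonlinear-Poisson neuron with exponential nonlinearity, $p$ parameters and $N$ frames, the answer depends on feedback. If the frames are chosen in advance, the MELE stays a constant factor above the bound whenever $N$ is polynomial in $p$. If each frame is followed by its mirror image about the running spike-triggered average, the MELE attains the bound as soon as $p$ and $N/p$ tend to infinity. Among all closed-loop designs that generate white frames in blocks of fixed length $B\ge2$, the smallest worst-case risk, relative to the bound, is
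\[
1+\tfrac{B}{B-1}\,e^{s}\rho\log(1/\rho)+O(\rho+1/p),\qquad \rho=p/N\le 1,
\]
where $s$ is the squared norm of the filter. A block version of the mirror rule attains this value. We also compute its exact limiting risk at every fixed $\rho$. Finally, under moment and rank conditions, mirroring removes the leading stimulus-induced variance of spike-triggered averages for unknown nonlinearities and for coupled populations with spike history.
\end{abstract}

\section{Introduction}

Many receptive fields are still measured by showing white noise and averaging the stimuli that preceded spikes. This spike-triggered average (STA) needs one pass through the data and can be updated while the recording runs. It also has a likelihood interpretation. In a generalized linear model (GLM), the expensive sum over stimuli in the log-likelihood can be replaced by its expectation under the stimulus distribution. For a linear-nonlinear-Poisson (LNP) neuron under Gaussian white noise, the maximizer of this expected log-likelihood (EL) is the STA \citep{park11,ramirez14}.

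\citet{ramirez14} worked out what the replacement costs in linear regression. With unit noise variance and $\rho=p/N$, the MELE has limiting mean-squared error $\rho(1+\mathrm{SNR})$, against $\rho/(1-\rho)$ for maximum likelihood. With plenty of data the MELE therefore loses a constant factor. They recover the loss afterwards, by gradient steps on the exact likelihood.

The extra error is caused by the stimulus, and the EL is most useful when the experimenter controls the stimulus. The EL, moreover, depends only on the distribution of a single frame. The dependence between frames is left free. This suggests a question that, as far as we know, has not been asked: \emph{can this freedom be used to make the MELE itself efficient?} In linear regression an orthogonal design does the job. We show that for an LNP neuron no white-noise design of polynomial length that is fixed in advance can do it, whereas a simple feedback rule can.

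The rule shows a frame and then its reflection about the current STA. If the STA points roughly along the filter, the two frames drive the neuron almost equally, and their irrelevant components cancel in the average, up to spiking noise. The rule uses no model of the neuron and stores nothing between pairs but the STA. It is an adaptive form of antithetic sampling \citep{hammersley56}. Our main result is that it cannot be improved, to second order, by any closed-loop white-noise design with the same block length, however much that design stores or computes.

\section{Results}

\subsection{The expected log-likelihood under closed-loop stimulation}

Fix $s>0$ and $\lb>0$. The response to a frame $x_n\in\mathbb R^p$ is a Poisson count $r_n$ with mean
\begin{equation}\label{model}
\lambda_n=\lambda(x_n)=\lb\exp(x_n^T\theta-s/2),\qquad |\theta|^2=s .
\end{equation}
This is the exponential LNP model, with its offset written so that $\lb$ is the mean count under $\mathcal N(0,I)$ stimuli. Maximizing the EL over the offset and the filter gives
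\begin{equation}
\mele=S_N/N_s,\qquad S_n=\sum_{i\le n}r_ix_i,\qquad N_s=\sum_{i\le N}r_i
\end{equation}
\citep{park11,ramirez14}. We put $\mele=0$ if there are no spikes.

A \emph{white design with block length $B$} generates the frames $B$ at a time, where $B$ divides $N$. The joint law of a block may depend in any way on the earlier frames and responses. The only requirement is that, given this past, each single frame of the block has law $\mathcal N(0,I)$. Given the past and the block, the responses are independent and follow (\ref{model}). The case $B=1$ is ordinary white noise. The case $B=N$ consists of all \emph{open-loop} designs with white frames.

All white designs have the same EL, and it differs from the exact log-likelihood by a mean-zero martingale. They also have the same Fisher information for $\theta$, which is $N\lb I$ after eliminating the offset. The Cram\'er--Rao bound is thus $p/(N\lb)$, and we measure accuracy by the relative risk
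\begin{equation}
\RR(\theta)=\frac{N\lb}{p}\,\E|\mele-\theta|^2,\qquad \RR^*=\sup_{|\theta|^2=s}\RR(\theta).
\end{equation}
We call the MELE efficient if $\RR^*\to1$. Under ordinary white noise,
\begin{equation}\label{iid}
\RR=1+\lb e^s+O(N^{-1/2}+p^{-1}).
\end{equation}
The two leading terms come from the two sums in
\begin{equation}\label{two}
S_N-N\lb\theta=\sum_n (r_n-\lambda_n)x_n+\sum_n(\lambda_nx_n-\lb\theta).
\end{equation}
The first sum is spiking noise. The second is the error in the gradient of the EL, and it is the one we want to remove.

\subsection{Open-loop designs of polynomial length are never efficient}

Balancing the frames in advance is the idea behind m-sequence stimuli \citep{reid97}. It can cancel the low-order terms of the nonlinearity, but not all of them.

\begin{theorem}\label{open}
Fix $s,\lb$ and an integer $J\ge1$. There is $c>0$ such that, for all large $p$ and all $p\le N\le p^J$, every open-loop white design has $\RR^*\ge1+c$.
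\end{theorem}

This result is a benchmark for what follows. We do not optimize $c$, and the core of the proof is the classical positivity argument for spherical designs \citep{delsarte77}.

\subsection{Mirrored white noise is optimal to second order}

Fix $B\ge2$. After $n$ frames let $u=S_n/|S_n|$, or a uniformly random unit vector if $S_n=0$. The \emph{mirror rule} draws independent $z\sim\mathcal N(0,1)$ and $g_1,\dots,g_B\sim\mathcal N(0,I)$, and shows
\begin{equation}\label{rule}
x_{n+a}=z\,u+\sqrt{\tfrac{B}{B-1}}\,(I-uu^T)(g_a-\bar g),\qquad a=1,\dots,B,
\end{equation}
where $\bar g$ is the average of the $g_a$. Each frame is white. The frames of a block agree along $u$, and their other components sum to zero. For $B=2$ the second frame is the reflection $(2uu^T-I)x$ of the first. The rule takes $O(p)$ operations per frame and does not use $s$ or $\lb$.

\begin{theorem}\label{main}
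Fix $s,\lb$ and $B\ge2$. There is a constant $C$ such that the following hold for all $N\ge p\ge3$, with $\rho=p/N$.

(a) The mirror rule satisfies
\[
\RR^*\le 1+\frac{B}{B-1}\,e^s\rho\log\frac1\rho+C\Big(\rho+\frac1p\Big).
\]

(b) Every white design with block length $B$ satisfies
\[
\RR^*\ge 1+\frac{B}{B-1}\,e^s\rho\log\frac1\rho-C\Big(\rho+\frac1p\Big).
\]
\end{theorem}

Part (a) says that the MELE is efficient whenever $p\to\infty$ and $N/p\to\infty$. By Theorem \ref{open}, efficiency without feedback requires $N$ to outgrow every power of $p$. Feedback thus reduces the required length of the experiment from superpolynomial to nearly linear.

The logarithmic term dominates the remainder when $p\ll N\le p^2$. In that range part (b) identifies the best achievable excess risk, including its constant. The competing designs may know $s$ and $\lb$, keep all the data, and compute the exact posterior before every block.

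The formula has a simple explanation. After $n$ frames, the filter cannot be located to better than squared error $p/(n\lb)$. A block balanced about the wrong axis leaves a residual proportional to this error, and summing $1/n$ gives the logarithm. The factor $B/(B-1)$ appears because cancellation forces an average correlation of $-1/(B-1)$ between the frames of a block.

\subsection{Exact risk when the number of frames is proportional to the dimension}

We next hold $\rho$ fixed, as in the risk analysis of \citet{ramirez14}. Let $V\ge0$ be the solution, with $V(0)=0$, of
\begin{equation}\label{ode}
V'(t)=1+\lb e^s\left[1-\exp\left(-\frac{B}{B-1}\cdot\frac{sV(t)}{V(t)+\lb st^2}\right)\right],\qquad t>0 .
\end{equation}
The solution exists and is unique (section \ref{sec:ode}). Call a white design \emph{STA-driven} if the law of each block depends on the past only through $n$ and $S_n$, and if replacing $S_n$ by $OS_n$, for an orthogonal matrix $O$, has the effect of applying $O$ to every frame of the block. The mirror rule is STA-driven.

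\begin{theorem}\label{prop}
Fix $s,\lb$ and $B\ge2$, and let $p\to\infty$ with $p/N\to\rho\in(0,\infty)$.

(a) The mirror rule has $\RR^*\to\rho V(1/\rho)$.

(b) If $s\le B-1$, every STA-driven design with block length $B$ has $\liminf\RR^*\ge\rho V(1/\rho)$.
\end{theorem}

The bracket in (\ref{ode}) is less than one, so mirroring improves on (\ref{iid}) at every $\rho$, even with fewer frames than parameters. For example, take $s=\lb=1$, $B=2$ and $\rho=0.02$. Integrating (\ref{ode}) numerically gives a relative risk of about $1.6$, against $3.7$ for ordinary white noise.

\subsection{Unknown nonlinearities, spike history and coupled populations}

The cancellation does not depend on the exponential nonlinearity or on Poisson spiking. Suppose that a trial shows a movie $x\in\mathbb R^{p\times T}$, with $p$ pixels and $T$ frames. From the responses we form a matrix $F\in\mathbb R^{T\times K}$, and we accumulate $S_n=\sum_{i\le n}x_iF_i$ over trials. If the columns of $F$ are time-shifted spike trains, the columns of $S_n$ are the unnormalized STAs of all the neurons at all the lags. The mirror rule now shows a white movie $x$ and then $(2P-I)x$, where $P$ projects onto the column space of $S_n$.

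\begin{theorem}\label{pop}
Fix $T$, $K$ and $k$. Suppose that, given the movie, $F$ is independent of the other trials, and that its law is a fixed function of $U^Tx$, for an unknown $p\times k$ matrix $U$ with orthonormal columns. Suppose that under white noise $\E|F|^4<\infty$ and $A=\E[xF]$ has rank $k$. If $p\to\infty$ and $N/p\to\infty$, then
\[
\frac Np\,\E\Big|\frac{S_N}{N}-A\Big|^2\longrightarrow
\begin{cases}
\E|F|^2 & \text{for independent trials,}\\
\E\big|F-\E[F\mid x]\big|^2 & \text{for the mirror rule,}
\end{cases}
\]
where $|\cdot|$ is the Frobenius norm.
\end{theorem}

Only trial-to-trial variability survives. For a canonical GLM with cumulant function $G$ and $|\theta|$ fixed, take $T=K=k=1$ and $F=r$, and write $I_0=\E G''(x^T\theta)$. Then $A=I_0\theta$, and the limit under mirroring is $I_0$. So $S_N/(NI_0)$, which points in the direction of the MELE, has mean-squared error asymptotic to the Cram\'er--Rao value $p/(NI_0)$.

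The coupled GLM with spike history in \citet{ramirez14} has the required structure if every trial starts from the same state. There $U$ spans the spatial components of the filters, and the moment and rank conditions remain assumptions. Mirroring leaves the mean $A$ unchanged, so it does not correct the bias that spike history causes in the STA \citep{pillow03}.

\section{Conclusion}

The statistical cost of the EL approximation can be removed by the stimulus generator, with no change to the analysis. For the LNP model and experiments of polynomial length, this is possible with feedback and impossible without it. For fixed block length we have found the least residual cost, and a rule that attains it.

The earlier remedies known to us act on the estimator. Besides the gradient refinement of \citet{ramirez14}, they include scaled least squares \citep{erdogdu19}, which uses the sample covariance of the stimuli, and averaged stochastic gradient methods \citep{polyak92}, which use the model's predicted response. Work on stimulus design has either been open-loop \citep{reid97} or has changed the stimulus distribution to gain information \citep{lewi09}, after which the white-noise EL no longer applies. \citet{shah20} used closed-loop stimuli orthogonal to the STA to probe nonlinear subunits. Theorem \ref{open} belongs with the linear programming bounds for point sets on spheres \citep{delsarte77,boyvalenkov16}.

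Several of our ingredients come from elsewhere. Equicorrelated antithetic blocks are studied by \citet{craiu05}, and antithetic transformations are learned adaptively by \citet{delbano09} and \citet{ren19}. A mirrored pair also resembles the two-point gradient estimate of \citet{spall92}. Logarithmic cumulative costs are familiar in adaptive design \citep{lai79}, and limiting differential equations in online learning \citep{saad95}. Our lower bound uses the integration by parts behind the van Trees inequality \citep{gill95}. What we add is the use of the STA as its own mirror axis, the separation between open and closed loop, and the matching bounds of Theorems \ref{main} and \ref{prop}.

Some limits should be noted. Theorem \ref{main}(b) is for fixed block length, and we do not know the optimum when $B$ grows with $p$. The gain concerns the shape of the filter; we claim none for the single component along $\theta$. Binary noise and one continuous movie without trial breaks are not covered, and we have not tested the rule on recordings.

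\section{Appendix: methods}

We write $|\cdot|$ for Euclidean or Frobenius length and $\|\cdot\|_q$ for the $L^q$ norm of that length. In sections \ref{sec:mom}--\ref{sec:ode}, constants depend only on $s,\lb,B$ and the order of a moment, and in section \ref{sec:ode} also on $\rho$. The time $n$ is a multiple of $B$, and $\FF_n$ is generated by the first $n$ frames and responses. The frames of the next block are relabeled $x_a$, $a=1,\dots,B$, with rates $\lambda_a$. For $B\ge2$ we put
\[
\mu=\frac1{B-1},\qquad \nu=1+\mu=\frac B{B-1}.
\]

\subsection{Moment bounds, and replacing the spike count by its mean}\label{sec:mom}

Given $\FF_n$, each pair $(x_a,r_a)$ has the same law as under ordinary white noise. For a vector-valued function $\phi$ of one such pair, the block sums of $\phi-\E\phi$ are therefore martingale differences. Burkholder's inequality in Hilbert space gives, for $q\ge2$,
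\begin{equation}\label{burk}
\Big\|\sum_{i\le n}\big(\phi(x_i,r_i)-\E\phi\big)\Big\|_q\le C\sqrt n\,\|\phi\|_q .
\end{equation}
Define
\[
M_n=S_n-n\lb\theta,\qquad D=M_{n+B}-M_n,\qquad
v_n=\frac{\E|M_n|^2}{p\lb},\qquad \eta_n=\frac{\E[|D|^2\mid\FF_n]}{Bp\lb}.
\]
Then $v_{n+B}-v_n=B\,\E\eta_n$, $\eta_n\le C$ and $v_n\le Cn$. Also $\E[(e^TD)^2\mid\FF_n]\le C$ for every $\FF_n$-measurable unit vector $e$.

Let $\Phi=\sum_a\lambda_ax_a$. We have $\E[\lambda(x)|x|^2]=\lb(p+s)$, so splitting $D$ as in (\ref{two}) gives
\[
Bp\lb\,\eta_n=B\lb(p+s)+\E\big[|\Phi-B\lb\theta|^2\mid\FF_n\big].
\]
Since $\E[\Phi\mid\FF_n]=B\lb\theta$, it follows that
\begin{equation}\label{split}
\eta_n\ge1,\qquad \eta_n=1+\frac{\E[|\Phi|^2\mid\FF_n]}{Bp\lb}+O(1/p).
\end{equation}

\begin{lemma}\label{transfer}
Every white design with block length $B$ has $|\RR(\theta)-v_N/N|\le C(N^{-1/2}+p^{-1})$.
\end{lemma}

\begin{proof}
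Put $\epsilon=N_s/(N\lb)-1$. By (\ref{burk}),
\[
\|\epsilon\|_q\le CN^{-1/2},\qquad \|M_N\|_q\le C\sqrt{Np},\qquad \|\theta^TM_N\|_q\le C\sqrt N .
\]
When $|\epsilon|\le1/2$ we have $N\lb(\mele-\theta)=(M_N-N\lb\epsilon\theta)/(1+\epsilon)$, and hence
\[
\big|(N\lb)^2|\mele-\theta|^2-|M_N|^2\big|\le C\big(|\epsilon||M_N|^2+N|\epsilon||\theta^TM_N|+N^2\epsilon^2\big).
\]
The right side has expectation at most $C(p\sqrt N+N)$. The event $|\epsilon|>1/2$ has probability at most $CN^{-4}$. Also $|\mele|\le\max_i|x_i|$, so $\E|\mele|^4\le CNp^2$. By Cauchy--Schwarz, this event contributes at most $Cp\sqrt N$ to the expectations of $(N\lb)^2|\mele-\theta|^2$ and $|M_N|^2$. Divide by $Np\lb$.
\end{proof}

For $B=1$, equation (\ref{iid}) follows from the lemma, (\ref{split}) and $\E[\lambda(x)^2|x|^2]=\lb^2e^s(p+4s)$. Since $N^{-1/2}\le\rho+1/p$, it suffices to prove Theorem \ref{main} with $v_N/N$ in place of $\RR$.

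\subsection{The risk of the mirror rule: proof of Theorem \ref{main}(a)}

Condition on $\FF_n$ and $u$. Let $d_n=s-(u^T\theta)^2$ be the squared distance from $\theta$ to the mirror axis. For $a\ne b$, rule (\ref{rule}) gives $\E[x_ax_b^T]=uu^T-\mu(I-uu^T)$. So $x_a^T\theta$ and $x_b^T\theta$ have covariance $s-\nu d_n$, and
\[
\E r_a^2=\lb+\lb^2e^s,\qquad \E r_ar_b=\lb^2e^{s-\nu d_n}.
\]
If $e$ is a unit vector orthogonal to $u$ and $\theta$, the variables $e^Tx_a$ are independent of the responses and have pairwise correlation $-\mu$. Thus $\E(e^TD)^2=B(\E r_1^2-\E r_1r_2)$. There are $p-2$ orthogonal directions of this kind, and the other two contribute $O(1)$. Therefore
\begin{equation}\label{oneblock}
\eta_n=1+\lb e^s\big(1-e^{-\nu d_n}\big)+O(1/p),
\end{equation}
averaged over $u$ if $S_n=0$.

The point $S_n/(n\lb)$ lies on the mirror axis, so $d_n\le|M_n|^2/(n\lb)^2$. Using $1-e^{-y}\le y$, we obtain
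\begin{equation}\label{rec}
v_{n+B}-v_n\le B+B\nu e^s\,\frac{p\,v_n}{n^2}+\frac Cp .
\end{equation}
The blocks with $n<p$ contribute at most $Cp$ to $v_N$. Summing (\ref{rec}) over the later blocks, with the crude bound $v_n\le Cn$ on the right, gives
\[
v_n\le n+Cn/p+Cp\big(1+\log(n/p)\big),\qquad n\ge p .
\]
We insert this into (\ref{rec}) and sum again. Because $\int_1^\infty(1+\log t)t^{-2}dt<\infty$, the result is
\[
v_N\le N+\nu e^sp\log(N/p)+Cp+CN/p .
\]
This proves part (a). \qed

\subsection{A lower bound for all closed-loop designs: proof of Theorem \ref{main}(b)}

Draw $\theta$ uniformly from the sphere $|\theta|^2=s$. In this section expectations include this draw, and it suffices to bound the averaged $v_N$. Each frame $x_a$ is independent of $(\theta,\FF_n)$. Fix $n$ with
\begin{equation}\label{range}
p\max(1,2/\lb)\le n\le p^2 .
\end{equation}
Let $\mathcal G$ be generated by $\FF_n$ and the frames of the next block. Put
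\[
w_a=\E[\lambda_a\mid\mathcal G],\qquad \bar\Phi=\sum_aw_ax_a,\qquad Q=\E\sum_{a,b}w_aw_b(x_a^Tx_b)^2,\qquad \gamma=\frac1{n\lb}.
\]
By Jensen's inequality, every moment of $w_a$ is bounded. We have $\E|\Phi|^2=\E|\bar\Phi|^2+\E|\Phi-\bar\Phi|^2$. We will show that the second term is at least about $\gamma Q$, and that $Q$ and the first term cannot both be small.

\paragraph{Step 1: the part of $\Phi$ that the design cannot predict.}
The design sees $\theta$ only through the data. So, given $\mathcal G$, the density of $\theta$ on the sphere is proportional to $e^{\ell(\theta)}$, where
\[
\ell(\theta)=\sum_{i\le n}\big(r_ix_i^T\theta-\lb e^{x_i^T\theta-s/2}\big).
\]
Regard $\ell$ as a function on $\mathbb R^p$, with $s$ held constant, and write
\[
W=\nabla\ell=\sum_{i\le n}(r_i-\lambda_i)x_i,\qquad H=-\nabla^2\ell=\sum_{i\le n}\lambda_ix_ix_i^T=n\lb(I+\theta\theta^T)+\Delta .
\]
Applying (\ref{burk}) conditionally on $\theta$ gives
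\begin{equation}\label{mom}
\|W\|_2\le C\sqrt{np},\qquad \|\theta^TW\|_2\le C\sqrt n,\qquad \|\Delta\|_2\le Cp\sqrt n .
\end{equation}

The tangent vector field $\xi_a=x_a-(x_a^T\theta)\theta/s$ has divergence $-(p-1)x_a^T\theta/s$ on the sphere. Integration by parts gives, for smooth $\phi$,
\begin{equation}\label{ibp}
\E[\phi\,\psi_a\mid\mathcal G]=\E[\xi_a^T\nabla\phi\mid\mathcal G],\qquad
\psi_a=-x_a^TW+\frac{x_a^T\theta}{s}\,(\theta^TW+p-1).
\end{equation}
Our test vector is $\Psi=\sum_aw_a\psi_ax_a$. Taking $\phi=1$ shows that $\E[\Psi\mid\mathcal G]=0$. Taking $\phi=\lambda_b$, whose gradient is $\lambda_bx_b$, gives
\begin{equation}\label{cross}
\E[(\Phi-\bar\Phi)^T\Psi]=\E\sum_{a,b}w_a\lambda_b\,(x_a^Tx_b)(\xi_a^Tx_b)=Q+O(p).
\end{equation}
To find $\E|\Psi|^2$ we take $\phi=\psi_b$. Differentiation gives
\[
\xi_a^T\nabla\psi_b=\xi_a^TH\xi_b+\frac{\xi_a^T\xi_b}{s}(\theta^TW+p-1)+\frac{x_b^T\theta}{s}\,\xi_a^TW=n\lb\,x_a^Tx_b+e_{ab},
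\]
where
\[
|e_{ab}|\le Cn|x_a^T\theta||x_b^T\theta|+|x_a||\Delta\xi_b|+C|x_a||x_b|\big(|\theta^TW|+p\big)+C|x_b^T\theta||\xi_a^TW| .
\]
Each frame is independent of $(\theta,W,\Delta)$, so $\|\Delta\xi_b\|_2\le\|\Delta\|_2$ and $\|\xi_a^TW\|_2\le\|W\|_2$. H\"older's inequality, (\ref{mom}) and (\ref{range}) give
\[
\|e_{ab}\|_{3/2}\le C\big(n+p^{3/2}\sqrt n+p\sqrt n+p^2+\sqrt{np}\big)\le Cp^{3/2}\sqrt n .
\]
Since $\|w_aw_b\,x_a^Tx_b\|_3\le Cp$, we obtain
\begin{equation}\label{psi}
\E|\Psi|^2=\E\sum_{a,b}w_aw_b(x_a^Tx_b)\,\xi_a^T\nabla\psi_b=n\lb Q+O(p^{5/2}\sqrt n).
\end{equation}
Now expand $\E|\Phi-\bar\Phi-\gamma\Psi|^2\ge0$ and use (\ref{cross}) and (\ref{psi}):
\begin{equation}\label{step1}
\E|\Phi|^2\ge\E|\bar\Phi|^2+\gamma Q-Cp^{5/2}n^{-3/2}.
\end{equation}

\paragraph{Step 2: the geometry of a block.}
For $a\ne b$, multiply the inequality $(x_a^Tx_b)^2\ge-2\mu p\,x_a^Tx_b-\mu^2p^2$ by $w_aw_b\ge0$, and sum. We have
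\[
\sum_{a\ne b}w_aw_b\,x_a^Tx_b=|\bar\Phi|^2-\sum_aw_a^2|x_a|^2,\qquad \sum_{a\ne b}w_aw_b\le\mu^{-1}\sum_aw_a^2 .
\]
Adding the diagonal terms gives
\[
\sum_{a,b}w_aw_b(x_a^Tx_b)^2\ge\sum_aw_a^2\big(|x_a|^4+2\mu p|x_a|^2-\mu p^2\big)-2\mu p|\bar\Phi|^2 .
\]
Every $L^q$ norm of $|x_a|^2-p$ is $O(\sqrt p)$. Taking expectations,
\[
Q\ge\nu p^2\sum_a\E w_a^2-2\mu p\,\E|\bar\Phi|^2-Cp^{3/2}.
\]
By (\ref{range}), $2\mu p\gamma\le1$ and $p^{3/2}/n\le p^{5/2}n^{-3/2}$. So (\ref{step1}) becomes
\begin{equation}\label{step2}
\E|\Phi|^2\ge\gamma\nu p^2\sum_a\E w_a^2-Cp^{5/2}n^{-3/2}.
\end{equation}

\paragraph{Step 3: the weights.}
Let $\tilde\theta$ be the projection of $S_n/(n\lb)$ onto the ball of radius $\sqrt s$. Then $\E|\tilde\theta-\theta|^2\le Cp/n$. The variable $\tilde\lambda_a=\lb\exp(x_a^T\tilde\theta-s/2)$ is $\mathcal G$-measurable, and $x_a$ is independent of $(\theta,\tilde\theta)$. Using $|e^y-e^{y'}|\le|y-y'|(e^y+e^{y'})$,
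\[
\E(\lambda_a-w_a)^2\le\E(\lambda_a-\tilde\lambda_a)^2\le C\,\E|\tilde\theta-\theta|^2\le Cp/n .
\]
Hence $\E w_a^2\ge\E\lambda_a^2-Cp/n=\lb^2e^s-Cp/n$. Together with (\ref{step2}) and (\ref{split}), this gives
\[
\E\eta_n\ge1+\nu e^s\,\frac pn-C\Big(\frac pn\Big)^{3/2}-\frac Cp
\]
for all $n$ in the range (\ref{range}). For the other blocks we use $\eta_n\ge1$. Summing,
\[
v_N\ge N+\nu e^sp\log\frac{\min(N,p^2)}{p}-Cp-\frac{CN}p .
\]
If $N>p^2$, then $p\log(N/p^2)\le N/p$, so the minimum can be replaced by $N$ at the cost of enlarging $C$. This proves part (b). \qed

\subsection{The proportional limit: proof of Theorem \ref{prop}}\label{sec:ode}

Let $h(t,v)$ be the right side of (\ref{ode}) with $V(t)$ replaced by $\max(v,t)$. It is bounded, at least one, and nondecreasing in $v$. It is Lipschitz in $v$, uniformly in $t>0$, because the derivative of $v/(v+\lb st^2)$ is at most $\lb s$ for $v\ge t$. Hence $V(t)=\int_0^th(t',V(t'))\,dt'$ has a unique solution. Every nonnegative solution of this equation or of (\ref{ode}) satisfies $V(t)\ge t$, so the two problems are equivalent.

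\paragraph{Part (a).}
For any white design, the variables $|M_{n+B}|^2-|M_n|^2-Bp\lb\eta_n$ are martingale differences. Their variances are at most $C(\E|M_n|^2+\E|D|^4)\le Cp^2$, since $N=O(p)$. By Doob's inequality their partial sums are uniformly $O_P(p^{3/2})$. In the same way, $\max_n|\theta^TM_n|=O_P(\sqrt p)$.

Put $n(t)=B\lfloor tp/B\rfloor$ and $V_p(t)=|M_{n(t)}|^2/(\lb p^2)$. Then, uniformly in $t\le N/p$,
\begin{equation}\label{int}
V_p(t)=\int_0^t\eta_{n(t')}\,dt'+o_P(1)\ge t-o_P(1).
\end{equation}
For fixed $t_0>0$, uniformly in $t\ge t_0$ and with $n=n(t)$, the squared distance from $\theta$ to the line through $S_n$ is
\begin{equation}\label{dist}
d_n=\frac{s|M_n|^2-(\theta^TM_n)^2}{n^2\lb^2s+2n\lb\,\theta^TM_n+|M_n|^2}=\frac{sV_p(t)}{V_p(t)+\lb st^2}+o_P(1).
\end{equation}
In particular, with probability tending to one, $S_n\ne0$ for all these $n$. For the mirror rule, insert (\ref{oneblock}) and (\ref{dist}) into (\ref{int}). The integrands are bounded, so we may let $t_0\to0$ and obtain
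\begin{equation}\label{approx}
V_p(t)=\int_0^th(t',V_p(t'))\,dt'+o_P(1)
\end{equation}
uniformly in $t$. Gronwall's inequality gives $V_p(N/p)\to V(1/\rho)$ in probability. By (\ref{burk}) these variables are bounded in $L^2$, so their means converge too. Since $v_N/N=(p/N)\,\E V_p(N/p)$, Lemma \ref{transfer} gives part (a).

\paragraph{Part (b).}
We first show that an STA-driven design satisfies
\begin{equation}\label{claim}
\eta_n\ge1+\lb e^s(1-e^{-\nu d_n})-o(1),
\end{equation}
uniformly over pasts with $S_n\ne0$. Condition on such a past. Write $u=S_n/|S_n|$, $d=d_n$ and $x_a=z_au+y_a$, with $y_a\perp u$. The law of the block is invariant under orthogonal maps that fix $u$. So $\E|\Phi|^2$ is unchanged if the component of $\theta$ orthogonal to $u$ is replaced by $\sqrt d\,e$, where $e$ is an independent uniform unit vector in $u^\perp$.

Let $\mathcal E$ be the event that $||x_a|^2/p-1|\le p^{-1/4}$ and $|z_a|\le p^{1/8}$ for all $a$. Its probability tends to one, so its complement contributes $o(p)$ to $\E|\Phi|^2$. The moment series of a uniform unit vector shows that $\E_e\exp(e^Ty)=\exp(|y|^2/2p)+o(1)$, uniformly over $y\perp u$ with $|y|^2\le Cp$. Apply this to $y=\sqrt d(y_a+y_b)$. With
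\[
t_{ab}=x_a^Tx_b/p,\qquad w_a=\lb\exp\big(z_au^T\theta-(s-d)/2\big),
\]
we find
\[
\frac{\E|\Phi|^2}p=\E\Big[1_{\mathcal E}\sum_{a,b}w_aw_b\,t_{ab}\,e^{dt_{ab}}\Big]+o(1),\qquad \E w_a^2=\lb^2e^{s-d}.
\]
Because $d\le s\le B-1$, we have $\beta=\mu d\in[0,1]$. For all real $t$,
\begin{equation}\label{tangent}
te^{dt}\ge e^{-\beta}\big[(1-\beta)t-\beta\mu\big].
\end{equation}
This is trivial for $d=0$. For $d>0$, the substitution $y=d(t+\mu)$ turns it into $y(e^y-1)+\beta(1+y-e^y)\ge0$. That expression is linear in $\beta$, and it is nonnegative at $\beta=0$ and at $\beta=1$.

Apply (\ref{tangent}) to the terms with $a\ne b$, and use
\[
\sum_{a\ne b}w_aw_bt_{ab}\ge-\sum_aw_a^2t_{aa},\qquad \sum_{a\ne b}w_aw_b\le\mu^{-1}\sum_aw_a^2 .
\]
On $\mathcal E$ the off-diagonal terms then sum to at least $-(e^{-\beta}+o(1))\sum_aw_a^2$, and the diagonal terms sum to $(e^d+o(1))\sum_aw_a^2$. Hence
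\[
\E|\Phi|^2/p\ge B\lb^2e^{s-d}(e^d-e^{-\mu d})-o(1)=B\lb^2e^s(1-e^{-\nu d})-o(1).
\]
By (\ref{split}), this proves (\ref{claim}).

The argument for part (a) now gives (\ref{approx}) with ``$\ge$'' in place of equality. Since $h$ is nondecreasing and Lipschitz in $v$,
\[
(V-V_p)_+(t)\le C\int_0^t(V-V_p)_+(t')\,dt'+o_P(1).
\]
Gronwall's inequality gives $\liminf\E V_p(N/p)\ge V(1/\rho)$, and Lemma \ref{transfer} finishes the proof. \qed

\subsection{Open-loop designs: proof of Theorem \ref{open}}

Here constants depend on $s,\lb,J$. Let $\theta=\sqrt s\,u$, with $u$ uniform on the unit sphere and independent of the frames $X$. Put
\[
\Lambda=\sum_n\lambda_n,\qquad \zeta=\Lambda^{-1}\sum_n\lambda_nx_n,\qquad Z=|\zeta-\theta|^2 .
\]
Let $\mathcal X$ be the event that $||x_n|^2/p-1|\le p^{-1/4}$ for all $n$. By a union bound, $\Prob(\mathcal X)\to1$.

\paragraph{Separating the two errors.}
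Given $X$, $\theta$ and $N_s\ge1$, the estimator is an average of $N_s$ independent draws from the frames, with probabilities $\lambda_n/\Lambda$. We have $|\zeta|^2\le2Z+2s$. So on $\mathcal X\cap\{N_s\ge4\}$,
\begin{equation}\label{olsplit}
\E\big[|\mele-\theta|^2\mid X,\theta,N_s\big]=Z+\frac{\Lambda^{-1}\sum_n\lambda_n|x_n|^2-|\zeta|^2}{N_s}\ge\frac Z2+\frac{p(1-o(1))}{N_s}.
\end{equation}
Convexity gives $(\Lambda/N)^{-2}\le N^{-1}\sum_n\lambda_n^{-2}$, and hence $\Prob(N_s<4)\le C\,\E\Lambda^{-2}\le CN^{-2}$. By Cauchy--Schwarz,
\[
\E\big[N_s^{-1};\,\mathcal X,\,N_s\ge4\big]\ge\frac{\Prob(\mathcal X,\,N_s\ge4)^2}{\E N_s}=\frac{1-o(1)}{N\lb}.
\]
On $\mathcal X$ we have $Z\le Cp$, so the event $N_s<4$ contributes $O(p/N^2)$ to $\E[Z;\mathcal X]$. By (\ref{olsplit}), it remains to show that $\E_uZ\ge cp/N$ for each fixed $X\in\mathcal X$.

\paragraph{One harmonic cannot be cancelled.}
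Let $j=J+1$. Let $\pi_p$ be the monic Gegenbauer polynomial of degree $2j$ for the sphere in $\mathbb R^p$. As $p\to\infty$, the polynomial $p^j\pi_p(t/\sqrt p)$ converges coefficientwise to the monic Hermite polynomial of degree $2j$. It follows that
\[
\pi_p\ge-Cp^{-j},\qquad \pi_p(1)\to1,\qquad \|\pi_p(u_1)\|_2\asymp p^{-j}.
\]
Write $\hat x_n=x_n/|x_n|$. The projection of $u\mapsto\lambda_n$ on the spherical harmonics of degree $2j$ is $b_n\pi_p(\hat x_n^Tu)/\|\pi_p(u_1)\|_2$ for a scalar $b_n$. We have $b_n\le\|\lambda_n\|_2\le C$. Every power of $t$ has nonnegative Gegenbauer coefficients, so keeping only the term of degree $2j$ in the exponential series gives
\[
b_n\ge\lb e^{-s/2}\,\frac{(s|x_n|^2)^j}{(2j)!}\,\|\pi_p(u_1)\|_2\ge c .
\]
Let $Y$ be the projection of $\Lambda$ on the same space. By the addition formula, for large $p$,
\[
\|Y\|_2^2=\sum_{n,m}b_nb_m\frac{\pi_p(\hat x_n^T\hat x_m)}{\pi_p(1)}\ge c^2N-CN^2p^{-j}\ge c'N .
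\]

Spherical harmonics of degree $2j$ satisfy $\|Y\|_4\le3^j\|Y\|_2$ in every dimension \citep{duo87}. Also $\|\Lambda\|_4\le CN$. Let $\Lambda',Y'$ be the values at an independent copy of $u$. Since $|\Lambda-\Lambda'|\le|\log\Lambda-\log\Lambda'|(\Lambda+\Lambda')$, H\"older's inequality gives
\[
\|Y\|_2^2=\tfrac12\E(\Lambda-\Lambda')(Y-Y')\le CN\,\|Y\|_2\,\mathrm{Var}(\log\Lambda)^{1/2}.
\]
Thus $\mathrm{Var}(\log\Lambda)\ge c/N$. The spherical gradient of $\log\Lambda$ is $\sqrt s(I-uu^T)\zeta$, whose squared length is at most $sZ$. The Poincar\'e inequality on the sphere gives $s\,\E_uZ\ge(p-1)\mathrm{Var}(\log\Lambda)\ge c'p/N$, as required. \qed

\subsection{General responses: proof of Theorem \ref{pop}}

Write $f(U^Tx)=\E[F\mid x]$ and $\sigma^2=\E|F-f(U^Tx)|^2$. The part of $x$ orthogonal to $U$ is independent of $F$. Therefore $A=U(U^TA)$, where $U^TA$ is a fixed matrix of full row rank. For the same reason $\E|xF-A|^2=p\,\E|F|^2+O(1)$, which settles the case of independent trials.

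Under the mirror rule both movies of a pair are white given the past. So $M_n=S_n-nA$, for even $n$, is a martingale with $\E|M_n|^2\le Cnp$. Condition on the past. Let $x$ and $x'=(2P-I)x$ be the next pair, with responses $F,F'$, and put $g=U^Tx$ and $g'=U^Tx'$.

If a unit vector $e$ is orthogonal to the ranges of $P$ and $U$, then $e^Tx'=-e^Tx$, and this row is independent of $(F,F')$. Such a direction contributes
\[
\E|F-F'|^2=2\sigma^2+\E|f(g)-f(g')|^2
\]
to the mean squared increment of $M$. At most $K+k$ other directions remain, and each contributes $O(1)$. It therefore suffices to show that $\E|f(g)-f(g')|^2$, averaged over the pairs, tends to zero.

Both $g$ and $g'$ are standard Gaussian, and $\E|g-g'|^2=4T|(I-P)U|^2$. Approximating $f$ in $L^2$ by a Lipschitz function gives, for every $\delta>0$,
\[
\E|f(g)-f(g')|^2\le\delta+C_\delta|(I-P)U|^2 .
\]
Finally, $(I-P)S_n=0$, so $|(I-P)A|\le|M_n|/n$. The rank condition then gives $\E|(I-P)U|^2\le\min(k,Cp/n)$. The average of this bound over $n\le N$ tends to zero when $N/p\to\infty$, and $\delta$ is arbitrary. \qed

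\end{document}
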